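\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\On}{\mathbb{O}_n}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\nP}{\mathsf{P}}
\newcommand{\nQ}{\mathsf{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{The Two-Party Bit Complexity of Composite Minty Variational Inequalities,
up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bit Complexity of Composite Minty VIs}
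\institute{}
\maketitle

\begin{abstract}
Sliding methods save calls to the expensive part of a composite variational inequality.
When the two parts are stored on different nodes, each such call is a message, and one
may ask how much communication the problem really requires. We study the equation
$P(x)+Q(x)=0$ in $\R^d$. One node holds an $L_p$-Lipschitz operator $P$ with
$\|P(0)\|\le L_pD$, the other holds a monotone $L_q$-Lipschitz operator $Q$ with
$L_q\ge L_p$, and the sum has a Minty solution of norm at most $D$. We prove that
reaching a residual $\varepsilon\le L_pD/2$ takes
$d\cdot\min\{L_p^2D^2/\varepsilon^2,\,d\}$ bits in the worst case, up to factors
polylogarithmic in $d$ and $L_pD/\varepsilon$. The lower bound holds for every
randomized protocol, with arbitrary messages, any number of rounds, and nodes that know
their operators completely and compute for free. Hence, for
$d\ge L_p^2D^2/\varepsilon^2$, Extragradient Sliding with rounded messages is optimal
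on this class up to logarithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequalities (VIs) give a common language to minimization, saddle point and
equilibrium problems. Many of the VIs met in learning are not monotone, and the usual
substitute for monotonicity is the Minty condition. Under it, the Extragradient method
\cite{korpelevich} finds a point with residual $\varepsilon$ in
$\cO(L^2D^2/\varepsilon^2)$ steps \cite{danglan}, where $L$ is the Lipschitz constant
and $D$ is the distance to a Minty solution. Emelyanov, Tikhomirov, Beznosikov and
Gasnikov \cite{source} showed that a composite structure helps. If the operator is $P+Q$
with $Q$ monotone, then the sliding technique of \cite{kovalev} needs only
$\cO(L_p^2D^2/\varepsilon^2)$ calls of $P$, however large the Lipschitz constant of $Q$
may be.

A principal reason to count the calls of $P$ separately is distributed computing, where
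each of them is an exchange of vectors over a network \cite{kovalev}. The cost is then
the number of transmitted bits, and sliding spends about $dL_p^2D^2/\varepsilon^2$ of
them. There appears to be much room for improvement. The answer itself fits into
$\cO(d\log(L_pD/\varepsilon))$ bits when $L_q=L_p$. Messages can be compressed
\cite{masha}. Moreover, a node is free to examine its whole operator and send something
more useful than a value at a point. Beznosikov, Tak\'a\v{c} and Gasnikov
\cite[Section~5.6]{pillars} combined compression, local steps and similarity for Minty
VIs, and their estimate is still of order $\varepsilon^{-2}$ full vectors. We ask whether
any protocol at all can do better.

The published lower bounds do not decide this. The multi-round bounds for distributed
convex problems and strongly monotone VIs in \cite{arjevani,similarity,pillars} restrict
the local operations or the compressors. Their hard instances are explicit, so
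unrestricted nodes could write the solution down. Bounds for arbitrary protocols go back
to Tsitsiklis and Luo \cite{tsitsiklis}, whose argument counts the bits of the answer,
and were developed for regression and linear programming in \cite{vempala,ghadiri}. We
know of no earlier bound of order $d/\varepsilon^2$ for Minty VIs in this model. It cannot
come from a monotone instance, since after regularization sliding solves those in about
$L_pD/\varepsilon$ iterations \cite{kovalev}.

\paragraph{Our contribution.}
We consider two nodes that hold $P$ and $Q$, under the assumptions of \cite{source} and
the normalization $\|P(0)\|\le L_pD$. Let $L_q\ge L_p$, $\varepsilon\le L_pD/2$ and
$d\ge2$. Our main result (Theorem~\ref{th:lower}) is that every randomized protocol needs
$$
\Omega\left(\frac{d}{\log^2 d}\,
\min\left\{\frac{L_p^2D^2}{\varepsilon^2},\ \frac{d}{\log^2 d}\right\}\right)
\text{ bits}
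$$
in the worst case. In the other direction (Theorem~\ref{th:upper}), sliding with rounded
messages and its cutting-plane variant need, respectively,
$$
\cO\left(d\,\frac{L_p^2D^2}{\varepsilon^2}\log\frac{L_pD}{\varepsilon}\right)
\quad\text{and}\quad
\cO\left(d^2\log^2\frac{L_pD}{\varepsilon}\right)\text{ bits}.
$$
These upper bounds are simple adaptations of \cite{source} and of the cutting-plane
approach to Minty VIs in \cite{anagnostides,soleymani}. Together the two theorems
determine the bit complexity up to logarithms. In high dimension, a protocol that shortens
the messages of sliding by some factor must use more rounds by nearly the same factor.
The hard instances are general operators, and we do not prove the lower bound for the
subclasses of gradient or saddle point operators.

The idea of the lower bound is to place a linear system with condition number
$\kappa\approx L_p^2D^2/\varepsilon^2$ inside the VI. A residual $\varepsilon$ for this
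system is cheap and says little about its solution. We add a non-monotone part that makes
the residual hard to reduce until the solution itself has been located, while keeping the
Minty condition. The main difficulty is to show that this part, which has to recognize
the solution, does not help the nodes to find it. We use as a black box the communication
lower bound for Brouwer fixed points of Ganor, Karthik and P\'alv\"olgyi \cite{gkp}, which
builds on \cite{babichenko,goos}.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$\|\cdot\|_F$ is the Frobenius norm. We write $B_r$ for the ball of radius $r$ around
the origin, $\proj_X$ for the projection onto $X$, and $e_1,e_2,\dots$ for the standard
basis. The orthogonal group is $\On$. The $j$-th exterior power $\Lambda^jW$ is the
matrix of the $j\times j$ minors of $W$, so that
$\Lambda^j(UV)=\Lambda^jU\,\Lambda^jV$. With $\zeta_j(W):=\tr\Lambda^jW$ we have
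$\det(I-zW)=\sum_j(-z)^j\zeta_j(W)$. Logarithms are natural.

\section{Problem setting}

The composite VI under study is
\begin{equation}\label{eq:problem}
\text{find } x\in\R^d \text{ with } \|R(x)\|\le\varepsilon,\qquad R:=P+Q,
\end{equation}
where $P,Q:\R^d\to\R^d$. We make the following assumptions.

\begin{assumption}\label{as:minty}
There is $x^*\in B_D$ such that $\langle R(x),x-x^*\rangle\ge0$ for all $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{as:Q}
$Q$ is $L_q$-Lipschitz and monotone, that is, $\langle Q(x)-Q(x'),x-x'\rangle\ge0$ for
all $x,x'$.
\end{assumption}

\begin{assumption}\label{as:P}
$P$ is $L_p$-Lipschitz and $\|P(0)\|\le L_pD$.
\end{assumption}

By continuity, $R(x^*)=0$. The bound on $P(0)$ fixes the range of the numbers to be
transmitted, and it only makes a lower bound stronger. Throughout the paper
$$a:=L_pD/\varepsilon\ge2 .$$

We use the standard two-party model. Node $\nP$ knows $P$, node $\nQ$ knows $Q$, and both
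know $d,L_p,L_q,D,\varepsilon$ and a shared random string. They send bits to each other.
Who speaks next is determined by the random string and the bits sent so far (the
\emph{transcript}). Each bit is an arbitrary measurable function of these and of the
speaker's input. At the end $\nQ$ outputs a point. A protocol \emph{solves}
\eqref{eq:problem} \emph{with $t$ bits} if it never sends more than $t$ bits and, for
every pair satisfying Assumptions~\ref{as:minty}--\ref{as:P}, its output satisfies
\eqref{eq:problem} with probability at least $2/3$. On other inputs it behaves
arbitrarily within the same budget.

We shall use the basic property of protocols: once the random string is fixed, there are
at most $2^t$ transcripts, and the pairs of inputs that produce a given transcript form a
rectangle $A\times B$.

\section{Algorithm}

Node $\nQ$ runs the sliding iteration of \cite{kovalev,source} and asks $\nP$ for
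approximate values. To \emph{query} a point $z\in B_{5D}$, it sends the nearest point of
a $\gamma/(2L_p)$-net of $B_{5D}$. Node $\nP$ evaluates $P$ there and returns the nearest
point $\tilde P(z)$ of a $\gamma/2$-net of $B_{6L_pD}$. Thus
$\|\tilde P(z)-P(z)\|\le\gamma$, and a query costs $\cO(d\log(L_pD/\gamma))$ bits.

\begin{algorithm}[!h]
\caption{Extragradient Sliding with rounded messages}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} stepsizes $\theta,\eta>0$, precision $\gamma>0$; $x^0=0$
\For{$k=0,1,2,\dots$}
\State Query $x^k$ and solve $\tilde P(x^k)+Q(u^k)+\frac1\theta(u^k-x^k)=0$ for $u^k$
\label{l:sub}
\State Query $u^k$ and set $g^k=\tilde P(u^k)+Q(u^k)$ \label{l:g}
\State \textbf{if} $\|g^k\|\le\varepsilon/2$ \textbf{then return} $u^k$
\State $x^{k+1}=\proj_{B_D}\big(x^k-\eta\,g^k/\|g^k\|\big)$ \label{l:step}
\EndFor
\end{algorithmic}
\end{algorithm}

The subproblem in line~\ref{l:sub} is strongly monotone and needs no communication. Unless
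the method stops, $g^k$ separates $x^k$ from a ball around $x^*$, and line~\ref{l:step}
moves towards that ball. In low dimension it is better to remember all the separating
hyperplanes, as in \cite{anagnostides,soleymani}. In the \emph{cutting-plane variant},
line~\ref{l:step} takes for $x^{k+1}$ the centroid of
$\{z\in B_D:\langle g^i,z-x^i\rangle\le0\text{ for all }i\le k\}$.

\section{Convergence analysis}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:minty}--\ref{as:P} hold, let $a\ge2$, and take
$$\theta=\frac1{2L_p},\qquad \eta=\frac{D}{16a},\qquad\gamma=\frac{\varepsilon}{200a}.$$
Then Algorithm~\ref{alg} solves \eqref{eq:problem} with $\cO(d\,a^2\log a)$ bits, and its
cutting-plane variant solves it with $\cO(d^2\log^2a)$ bits.
\end{theorem}

The proof rests on an estimate for one iteration.

\begin{lemma}\label{lem:cut}
If $x^k\in B_D$, then $u^k\in B_{5D}$. If also $\|g^k\|>\varepsilon/2$, then
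$\langle g^k,x^k-x^*\rangle\ge\eta\|g^k\|$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:cut}.}
We drop the index $k$. The map $(I+\theta Q)^{-1}$ is nonexpansive. It sends
$x-\theta\tilde P(x)$ to $u$ and $x^*-\theta P(x^*)$ to $x^*$. Hence
$\|u-x^*\|\le\frac32\|x-x^*\|+\theta\gamma\le4D$, which gives the first claim.

Put $g'=(x-u)/\theta$. Then $g-g'=\tilde P(u)-\tilde P(x)$ has norm at most
$\frac12\|g'\|+2\gamma$, so
$$2\langle g,g'\rangle=\|g\|^2+\|g'\|^2-\|g-g'\|^2\ge\|g\|^2-8\gamma^2 .$$
Assumption~\ref{as:minty} gives $\langle g,u-x^*\rangle\ge-4\gamma D$. Since
$D=2a\theta\varepsilon$, we have
$4\theta\gamma^2+4\gamma D\le\theta\varepsilon^2/16\le\theta\|g\|^2/4$. Therefore
$$
\langle g,x-x^*\rangle\ge\frac\theta2\|g\|^2-4\theta\gamma^2-4\gamma D
\ge\frac\theta4\|g\|^2\ge\eta\|g\|.\qquad\square
$$

\noindent{\bf Proof of Theorem \ref{th:upper}.}
An iteration costs $\cO(d\log a)$ bits, and a returned point has residual at most
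$\varepsilon/2+\gamma\le\varepsilon$. By Lemma~\ref{lem:cut}, line~\ref{l:step} gives
$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\eta^2$, so it is executed at most $256a^2$ times. In
the variant, no cut removes a point of $B_D$ within distance $\eta$ of $x^*$, and these
points contain a ball of radius $\eta/2$. A cut through the centroid multiplies the volume
by at most $1-1/e$ \cite{grunbaum}. Hence there are $\cO(d\log a)$ cuts. $\square$

\section{Lower bound}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $a\ge2$
and $L_q\ge L_p$. If a randomized protocol solves \eqref{eq:problem} with $t$ bits under
Assumptions~\ref{as:minty}--\ref{as:P}, then
$$t\ \ge\ \frac{c\,d}{\log^2d}\,\min\left\{a^2,\ \frac{d}{\log^2 d}\right\}.$$
\end{theorem}

The proof needs three groups of auxiliary statements. Section~\ref{sec:linear} gives a
linear system in $\R^N$ whose solution $y^*$ cannot be guessed, even with small
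probability, after $o(\kappa N)$ bits. Section~\ref{sec:marker} gives the two nodes random
maps that agree near $y^*$ and nowhere else. Section~\ref{sec:instance} builds a Minty VI
in which a hard fixed point problem is switched off where these maps agree.

\subsection{A linear system whose solution cannot be guessed}\label{sec:linear}

We shall study the expectation of a polynomial in a complex variable $z$, built from the
adjugate of $I-zUV$, where $U$ and $V$ are orthogonal matrices held by the two nodes. The
first lemma bounds it on a large circle. Passing from a moment inequality to an estimate on
rectangles is a standard device, used on the sphere in \cite{klartag}. The point here is
that for minors both the degree and the moment can be proportional to $n$.

\begin{lemma}\label{lem:minors}
Let $n\ge480$, $p=n/240$ and $0\le j\le p$. Let $M_{\cI\cJ}$ be vectors of a Euclidean
space $\mathcal H$, indexed by pairs of $j$-subsets of $\{1,\dots,n\}$. If $U$ is Haar
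distributed on $\On$, then
$$
\Big(\E\Big\|\sum_{\cI,\cJ}M_{\cI\cJ}\det U_{\cI\cJ}\Big\|^p\Big)^{1/p}
\le2^{-j}\Big(\sum_{\cI,\cJ}\|M_{\cI\cJ}\|^2\Big)^{1/2}.
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:minors}.}
Assume $j\ge1$. Write $\mathcal M(U)$ for the sum on the left and $\|\cdot\|_p$ for the
$L^p$ norm. Put
$M=\sum e_\cI\otimes e_\cJ\otimes M_{\cI\cJ}\in\Lambda^j\R^n\otimes\Lambda^j\R^n\otimes\mathcal H$.
Let $\iota_r$ be the contraction with $e_r$, that is, the adjoint of $e_r\wedge\cdot$.
These operators anticommute, $\|\sum_rg_r\iota_r\|\le\|g\|$, and
$\sum_r\iota_r^*\iota_r=lI$ on $\Lambda^l\R^n$. For a matrix $G$ define
$\cT(G)=\sum_{r,s}G_{rs}\,\iota_r\otimes\iota_s\otimes I$. The Leibniz formula gives
$\cT(G)^jM=j!\,\mathcal M(G)$.

Let $G$ have independent standard Gaussian entries, and fix
$M'\in\Lambda^l\R^n\otimes\Lambda^l\R^n\otimes\mathcal H$. The Gaussian vector
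$X=\cT(G)M'$ has a covariance $\Sigma$ with $\tr\Sigma=l^2\|M'\|^2$. Moreover,
$$
\|\cT(G)M'\|\le\sum_s\|Ge_s\|\,\|(I\otimes\iota_s\otimes I)M'\|\le\sqrt l\,\|G\|_F\|M'\|,
$$
so $\|\Sigma\|\le l\|M'\|^2$. Gaussian integration by parts gives
$\E\|X\|^p\le(\tr\Sigma+(p-2)\|\Sigma\|)\,\E\|X\|^{p-2}$. By H\"older's inequality,
$\|X\|_p\le\sqrt{l(l+p)}\,\|M'\|$. For independent Gaussian matrices $G_1,\dots,G_j$ we
apply this $j$ times:
$$\|\cT(G_1)\cdots\cT(G_j)M\|_p\le\sqrt{j!}\,(j+p)^{j/2}\|M\|.$$
Now condition on $G=(G_1+\dots+G_j)/\sqrt j$. By anticommutation, each monomial on the left
involves $j$ different matrix positions. Different positions are independent, and
$\E[G_l\mid G]=G/\sqrt j$. So the conditional expectation equals $j^{-j/2}\cT(G)^jM$, and
Jensen's inequality gives
\begin{equation}\label{eq:gauss}
\|\mathcal M(G)\|_p\le(j^j/j!)^{1/2}(j+p)^{j/2}\|M\|\le\big(e(j+p)\big)^{j/2}\|M\|.
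\end{equation}

In the polar decomposition $G=UZ$, the factor $U$ is Haar distributed and independent of
$Z=(G^\top G)^{1/2}$. The law of $Z$ is invariant under conjugation by signed permutation
matrices, so $\E\Lambda^jZ=\alpha_jI$ for a scalar $\alpha_j$. By the AM--GM and Jensen
inequalities,
$$
\alpha_j=\binom nj^{-1}\E\,\zeta_j(Z)\ge\E(\det Z)^{j/n}
\ge\exp\Big(\frac j{2n}\sum_{i=1}^n\E\log\chi_i^2\Big)\ge\Big(\frac n{4e}\Big)^{j/2}.
$$
Here we used that $(\det G)^2$ is distributed as a product of $\chi_1^2,\dots,\chi_n^2$
variables, and that $\E\log\chi_i^2\ge\log i+\E\log\chi_1^2\ge\log(i/4)$. Since
$\E[\mathcal M(G)\mid U]=\alpha_j\mathcal M(U)$, estimate \eqref{eq:gauss} yields
$\|\mathcal M(U)\|_p\le(4e^2(j+p)/n)^{j/2}\|M\|\le2^{-j}\|M\|$. $\square$

\medskip
The second lemma gives the bound on a small circle. Its proof computes a special case of the
known averages of ratios of characteristic polynomials \cite{conrey}.

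\begin{lemma}\label{lem:det}
Let $W$ be Haar distributed on $\On$. Then $\E\,\zeta_i(W)\zeta_j(W)=\delta_{ij}$ for
$0\le i,j\le n$, and $\E\Lambda^jW=0$ for $j\ge1$. For complex $z$ with $|z|=\rho<1$,
$$\E\,|\det(I-zW)|\le\omega(z):=\frac{|1-\rho z|}{1-\rho^2}.$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:det}.}
The number $\E[\zeta_i(W)\zeta_j(W)\tr\operatorname{Sym}^lW]$ is the dimension of the space
of $\On$-equivariant polynomial maps
$\R^n\to\operatorname{Hom}(\Lambda^i\R^n,\Lambda^j\R^n)$ that are homogeneous of degree $l$
in the argument $v$. By the first fundamental theorem of invariant theory, these maps are
spanned by pairings of tensor indices. A pairing vanishes if it joins two indices of one
exterior power, or joins two copies of $v$ to one exterior power. What remains is a power
of $\|v\|^2$ times one of the maps
$$
I\ \ (j=i),\qquad v\wedge\cdot\ \ (j=i+1),\qquad\iota_v\ \ (j=i-1),\qquad
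v\wedge\iota_v\ \ (j=i),
$$
where $\iota_v=\sum_rv_r\iota_r$. The last map is $0$ for $i=0$ and $\|v\|^2I$ for $i=n$.
For other $i$ it is not a multiple of $I$.

The case $l=0$ gives $\E\,\zeta_i\zeta_j=\delta_{ij}$. For $j\ge1$ the projection
$\E\Lambda^jW$ thus has trace zero, so it vanishes. In particular, $\E\det(I-\rho W)=1$.
Since $1/\det(I-\rho W)=\sum_l\rho^l\tr\operatorname{Sym}^lW$, the full list gives
\begin{align*}
\E\frac{|\det(I-zW)|^2}{\det(I-\rho W)}
&=\frac1{1-\rho^2}\Big(\sum_{i=0}^n\rho^{2i}-\rho(z+\bar z)\sum_{i=0}^{n-1}\rho^{2i}
+\rho^2\sum_{i=1}^{n-1}\rho^{2i}\Big)\\
&=(1-\rho^{2n})\,\omega(z)^2+\rho^{2n}\le\omega(z)^2,
\end{align*}
because $\omega(z)\ge1$. As $\det(I-\rho W)>0$, the Cauchy--Schwarz inequality completes
the proof. $\square$

\medskip
Now let $q=1-1/\kappa$. Node $\nP$ receives $U=(U_1,\dots,U_m)\in\On^m$, node $\nQ$ receives
$V=(V_1,\dots,V_m)\in\On^m$, and we put $W_i=U_iV_i$. Let $\nu$ be the law of $(U,V)$ with
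density $\prod_i\det(I-qW_i)$ with respect to the Haar measure. By Lemma~\ref{lem:det} it is
a probability measure, and the $m$ blocks $(U_i,V_i)$ are independent under it. A plain
$\E$ still refers to the Haar measure.

For $v=(I-qW)^{-1}x$ we have $\|v-x\|=q\|v\|$, that is,
\begin{equation}\label{eq:poisson}
2\langle x,(I-qW)^{-1}x\rangle=\|x\|^2+(1-q^2)\|(I-qW)^{-1}x\|^2 .
\end{equation}
So the quadratic form on the left is positive. The next lemma says that a short protocol
cannot make it large.

\begin{lemma}\label{lem:product}
There is an absolute constant $C_0$ with the following property. Let $2\le K\le\kappa$,
$n\ge480$ and $n\ge480\kappa\log n$. Suppose that a deterministic protocol with $t\le Knm$
bits assigns unit vectors $x_1,\dots,x_m\in\R^n$ to each transcript. Then for every
$S\subseteq\{1,\dots,m\}$,
$$\E_\nu\prod_{i\in S}\langle x_i,(I-qW_i)^{-1}x_i\rangle\le C_0^m\,K^{|S|}.$$
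\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:product}.}
For a unit vector $x$ let $\Pi_x=I-xx^\top$. For $W=UV$ with $U,V\in\On$, the matrix
determinant lemma gives
\begin{equation}\label{eq:phi}
\begin{split}
\phi_x(z,W)&:=\det(I-zW)\,x^\top(I-zW)^{-1}x=\det(I-z\Pi_xW)\\
&\phantom{:}=\sum_{j=0}^{n-1}(-z)^j\tr\big(\Lambda^j\Pi_x\,\Lambda^jU\,\Lambda^jV\big).
\end{split}
\end{equation}
Let $\psi_x$ be the part of this polynomial of degree at most $p=n/240$. Expanding
$(I-zW)^{-1}$ in powers of $z$ shows that each coefficient of $\phi_x$ has modulus at most
$\sum_{l<n}|\zeta_l(W)|$. Hence, for $|z|\le q$,
\begin{equation}\label{eq:tail}
|\phi_x-\psi_x|\le\beta(W):=nq^p\sum_{l<n}|\zeta_l(W)|,\qquad\E\beta\le n^2q^p\le1 .
\end{equation}
Take a set $T$ of $k$ blocks, fix the matrices outside $T$ arbitrarily, and average over
the matrices in $T$:
$$\Psi(z)=\E\prod_{i\in T}\psi_{x_i}(z,W_i).$$
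This is a polynomial in $z$. We estimate it on two circles.

\emph{The circle $|z|=2$.} For $\mathbf j=(j_i)_{i\in T}$ with all $j_i\le p$, put
$|\mathbf j|=\sum_ij_i$ and $\pi_{\mathbf j}(U)=\bigotimes_{i\in T}\Lambda^{j_i}U_i$.
Applying Lemma~\ref{lem:minors} to one block after another gives
$\|\tr(M^\top\pi_{\mathbf j}(U))\|_p\le2^{-|\mathbf j|}\|M\|_F$ for every matrix $M$. By
H\"older's inequality and duality, every event $A$ satisfies
$$\|\E[1_A\pi_{\mathbf j}(U)]\|_F\le2^{-|\mathbf j|}\,\PP(A)^{1-1/p}.$$
On the rectangle $A\times B$ of a transcript the vectors $x_i$ are constant. Its
contribution to $\Psi(z)$ is therefore
$$
\sum_{\mathbf j}(-z)^{|\mathbf j|}\tr\Big(\Big(\bigotimes_{i\in T}\Lambda^{j_i}\Pi_{x_i}\Big)\,
\E[1_A\pi_{\mathbf j}(U)]\ \E[1_B\pi_{\mathbf j}(V)]\Big).
$$
The first factor under the trace is an orthogonal projection. So the modulus of the sum is
at most $\PP(A\times B)^{1-1/p}\sum_{\mathbf j}2^{-|\mathbf j|}\le2^k\,\PP(A\times B)^{1-1/p}$.
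There are at most $2^t$ rectangles, and their probabilities add up to one. Thus
$|\Psi(z)|\le2^{k+t/p}\le2^{241Km}$.

\emph{The circle $|z|=\rho:=1-1/K$.} Here $\frac12\le\rho\le q$. By \eqref{eq:phi} and
\eqref{eq:tail}, $|\psi_x(z,W)|\le K|\det(I-zW)|+\beta(W)$ for every $x$. On this circle
$|1-\rho z|=|z-\rho^3|/\rho$, so $\omega(z)\le2K|z-\rho^3|$. Lemma~\ref{lem:det} gives
$$|\Psi(z)|\le(K\omega(z)+1)^k\le\big(4K^2|z-\rho^3|\big)^k.$$

\emph{Interpolation.} The function $H(z)=\Psi(z)\big(4K^2(z-\rho^3)\big)^{-k}$ is
holomorphic on $\rho\le|z|\le2$. Its modulus is at most $1$ on the inner circle and at most
$2^{241Km}$ on the outer one. Since $\log(q/\rho)/\log(2/\rho)\le\log_2(1/\rho)\le2/K$,
Hadamard's three-circles theorem gives $|H(q)|\le2^{482m}$. As $0<q-\rho^3\le3/K$,
\begin{equation}\label{eq:Psi}
|\Psi(q)|\le2^{482m}(12K)^k .
\end{equation}

Finally, the expectation in the lemma equals
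$$\E\Big[\prod_{i\in S}\phi_{x_i}(q,W_i)\prod_{i\notin S}\det(I-qW_i)\Big].$$
We use $0\le\phi_{x_i}\le\psi_{x_i}+\beta$ and expand the product. Each term has the factors
$\psi_{x_i}$ on some set $T\subseteq S$. Its remaining factors are nonnegative, have mean at
most $1$, and each depends only on its own block outside $T$. Conditioning on these blocks
and using \eqref{eq:Psi}, we bound the total by $2^{482m}(12K+1)^{|S|}$. $\square$

\medskip
We can now define the linear system. Let $N=2nm$ and $b=e_1/(15\sqrt{m\kappa})\in\R^n$. For
$y=(y_i',y_i'')_{i\le m}\in\R^N$ put
$$F(y)=\big(y_i'-\sqrt q\,U_iy_i''-b,\ \ y_i''-\sqrt q\,V_iy_i'\big)_{i\le m}.$$
Its zero $y^*$ is given by $(y^*_i)'=(I-qW_i)^{-1}b$ and $(y^*_i)''=\sqrt q\,V_i(y^*_i)'$.
The linear part of $F$ is the identity minus $\sqrt q$ times an orthogonal matrix. Hence
\begin{equation}\label{eq:strong}
\langle F(y),y-y^*\rangle\ge\frac1{2\kappa}\|y-y^*\|^2 .
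\end{equation}
From now on $\delta:=1/2000$.

\begin{lemma}\label{lem:guess}
There are absolute constants $C_1$ and $c_1\in(0,\frac12]$ such that the following holds
whenever $\kappa\ge C_1$, $n\ge480$ and $n\ge C_1\kappa\log n$. Let $(U,V)\sim\nu$. Then
$\|y^*\|\le1$ with probability at least $0.99$. If a randomized protocol announces a point
$\hat y$ using at most $c_1\kappa N$ bits in total, then
$$\PP\big(\|y^*\|\le1\text{ and }\|\hat y-y^*\|\le2\delta\big)\le2^{-m}.$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:guess}.}
By \eqref{eq:phi} and Lemma~\ref{lem:det},
$\E_\nu\langle e_1,(I-qW_i)^{-1}e_1\rangle=\E\phi_{e_1}(q,W_i)=1$. Then \eqref{eq:poisson}
gives $\E_\nu\|(I-qW_i)^{-1}e_1\|^2=1/(1-q^2)\le\kappa$. So $\E_\nu\|y^*\|^2\le2/225$, and
the first claim follows from Markov's inequality.

Let $E_i$ be the orthogonal projection onto the real invariant subspace of $W_i$ that
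corresponds to the eigenangles in $[-1/\kappa,1/\kappa]$. On this subspace
$\|I-qW_i\|\le2/\kappa$. Together with \eqref{eq:poisson}, this gives
\begin{equation}\label{eq:window}
\|E_i(I-qW_i)^{-1}x\|\ge\frac\kappa2\|E_ix\|,\qquad
\langle x,(I-qW_i)^{-1}x\rangle\ge\frac\kappa8\|E_ix\|^2 .
\end{equation}
Call block $i$ \emph{regular} if $\|E_ie_1\|^2\ge1/(20\kappa)$.

For the Haar measure on either component of $\On$, the number of eigenangles in
$(0,\vartheta)$, $\vartheta<\pi$, is distributed as a sum of independent Bernoulli variables
and has mean $n\vartheta/(2\pi)+\cO(1)$ \cite{meckes}. By Chernoff's bound,
$\operatorname{rank}E_i\ge n/(10\kappa)$ except with probability $e^{-\Omega(n/\kappa)}$.
Given its rank, $E_i$ is uniformly distributed. So
$\|E_ie_1\|^2\ge\operatorname{rank}E_i/(2n)$ except with probability
$e^{-\Omega(\operatorname{rank}E_i)}$. Since $\E\det(I-qW_i)^2\le1/(1-q^2)\le\kappa$, the
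Cauchy--Schwarz inequality shows that under $\nu$ a block is irregular with probability at
most $(2\kappa e^{-\Omega(n/\kappa)})^{1/2}$. This is at most $1/64$ for large $C_1$. By
independence, more than half of the blocks are regular except with probability
$2^m64^{-m/2}=4^{-m}$.

Suppose that this is the case, that $\|y^*\|\le1$, and that $\|\hat y-y^*\|\le2\delta$. By
\eqref{eq:window}, a regular block has $\|E_i(y_i^*)'\|\ge1/(135\sqrt m)$. Each of the
inequalities
$$\|(y_i^*)'\|\le3/\sqrt m,\qquad\|\hat y_i'-(y_i^*)'\|\le0.003/\sqrt m$$
fails for at most $m/9$ blocks. Let $x_i=\hat y_i'/\|\hat y_i'\|$, with $x_i=e_1$ if
$\hat y_i'=0$. Then at least $m/4$ blocks have $\|E_ix_i\|\ge10^{-3}$, and therefore
$\langle x_i,(I-qW_i)^{-1}x_i\rangle\ge10^{-7}\kappa$.

Fix the random string and apply Lemma~\ref{lem:product} with $K=2c_1\kappa$. By Markov's
inequality and a union bound over the sets $S$ of size $\lceil m/4\rceil$, the last event has
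probability at most $(2C_0)^m(2\cdot10^7c_1)^{m/4}$. This is at most $4^{-m}$ for small
$c_1$. We then take $C_1\ge\max\{480,1/c_1\}$, so that Lemma~\ref{lem:product} applies. The
total probability is at most $2\cdot4^{-m}\le2^{-m}$. $\square$

\subsection{Marking the solution without revealing it}\label{sec:marker}

Hiding a certificate at the address given by the answer is the idea behind cheat sheets
\cite{anshu}, and parts (b) and (c) of the next lemma follow the pattern of Razborov's
argument for set disjointness \cite{razborov}. Here the address is a real vector and the
marker must be Lipschitz, so we use Gaussian fields in place of sets.

Let $d$ be large and $N\le d/\log d$. Put
$$J=4\delta^{-2}\log d,\qquad\ell=2\lfloor d/6\rfloor .$$
Let $\cN\ni0$ be a $1/(16\sqrt J)$-net of the unit ball of $\R^N$ with
$|\cN|\le(48\sqrt J)^N$. Then
\begin{equation}\label{eq:net}
\log|\cN|=\cO(N\log\log d)=o(\ell).
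\end{equation}
Let $\xi:\cN\to\R^\ell$ be a random map whose coordinates are independent centered Gaussian
processes with covariance $\ell^{-1}\exp(-J\|y-y'\|^2)$. Every value $\xi(y)$ has the law
$\mu=N(0,I/\ell)$.

We consider two laws for a pair $(\xi_P,\xi_Q)$ of copies of $\xi$. Under
$\PP_{\mathrm{ind}}$ the copies are independent. Under $\PP_{y_0}$, where $y_0\in\cN$, we
draw a common value $\xi_P(y_0)=\xi_Q(y_0)$ from $\mu$ and complete the two maps
independently given this value. The pair is \emph{good for $y_0$} if both maps are
$2\sqrt J$-Lipschitz, $\|\xi_P(0)\|\le2$, $\xi_P(y_0)=\xi_Q(y_0)$, and
$$\|\xi_P(y)-\xi_Q(y)\|\ge1\quad\text{for all }y\in\cN\text{ with }\|y-y_0\|\ge\delta.$$
A set $A$ of maps of positive probability \emph{exposes} $y\in\cN$ if the law of $\xi(y)$
given $\xi\in A$ is at total variation distance more than $0.01$ from $\mu$.

\begin{lemma}\label{lem:marker}
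The following holds for all sufficiently large $d$.
\begin{enumerate}
\item[(a)] Under $\PP_{y_0}$, the pair is good for $y_0$ with probability at least $0.99$.
\item[(b)] If $\PP(\xi\in A)\ge e^{-d^2}$, then the points exposed by $A$ are covered by
fewer than $d^3$ balls of radius $\delta$ with centers in $\cN$.
\item[(c)] If neither $A$ nor $B$ exposes $y_0$, then
$\PP_{y_0}(A\times B)\ge0.96\,\PP_{\mathrm{ind}}(A\times B)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:marker}.}
(a) A vector with law $N(0,s^2I/\ell)$ has squared norm in $[0.6s^2,2s^2]$ except with
probability $e^{-\Omega(\ell)}$. For an increment $\xi(y)-\xi(y')$ of either map,
$s^2\le2J\|y-y'\|^2$. For $\xi_P(0)$, $s=1$. For $\xi_P(y)-\xi_Q(y)$ with
$\|y-y_0\|\ge\delta$, $s^2=2(1-e^{-2J\|y-y_0\|^2})\ge1.7$. By \eqref{eq:net}, a union bound
over these $\cO(|\cN|^2)$ vectors proves the claim.

(b) Otherwise there are $k=d^3$ exposed points $y_1,\dots,y_k$ at mutual distances greater
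than $\delta$. Write the matrix $(e^{-J\|y_i-y_j\|^2})_{i,j}$ as $I+\Delta$. Then
$\|\Delta\|_F^2\le k^2e^{-2J\delta^2}=d^{-2}$. The density $\varrho$ of
$(\xi(y_1),\dots,\xi(y_k))$ with respect to $\mu^{\otimes k}$ thus satisfies
$$\int\varrho^2\,d\mu^{\otimes k}=\det(I-\Delta^2)^{-\ell/2}\le(1-d^{-2})^{-d}\le4 .$$
Let $g_i$ be the density of $\xi(y_i)$ given $\xi\in A$ with respect to $\mu$, and put
$Z=\prod_i\sqrt{g_i(\xi(y_i))}$. The Cauchy--Schwarz inequality gives $\E Z\le2$. By
Pinsker's and Jensen's inequalities,
$$
10^{-4}k\le\frac12\sum_{i=1}^k\int g_i\log g_i\,d\mu=\E[\log Z\mid\xi\in A]
\le\log\frac2{\PP(\xi\in A)}\le d^2+1 .
$$
This is false for large $d$.

(c) Let $g_A$ and $g_B$ be the two conditional densities of $\xi(y_0)$. By Bayes' rule,
$$
\frac{\PP_{y_0}(A\times B)}{\PP_{\mathrm{ind}}(A\times B)}=\int g_Ag_B\,d\mu
\ge\Big(\int\min\{g_A,g_B\}\,d\mu\Big)^2\ge0.98^2 .\qquad\square
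$$

\subsection{The hard variational inequality}\label{sec:instance}

Let $\cC=[0,\ell^{-1/2}]^\ell$. This cube lies in the unit ball. The following is
Corollary~1.3 of \cite{gkp} for the Mean Brouwer problem, with the normalized Euclidean norm
on $[0,1]^\ell$ rescaled to the usual norm on $\cC$.

\begin{proposition}[\cite{gkp}]\label{prop:brouwer}
There are absolute constants $\lambda_0$ and $\varepsilon_0\in(0,1]$ with the following
property. Two nodes receive $\lambda_0$-Lipschitz maps $f_P,f_Q:\cC\to\cC$, and
$f=(f_P+f_Q)/2$. A randomized protocol that, on every input, finds $w\in\cC$ with
$\|w-f(w)\|\le\varepsilon_0$ with probability at least $2/3$ needs $2^{\Omega(\ell)}$ bits.
\end{proposition}

Node $\nP$ builds its operator from $(U,\xi_P,f_P)$, and node $\nQ$ from $(V,\xi_Q,f_Q)$.
Node $\nP$ extends $\xi_P$ to a $2\sqrt J$-Lipschitz map on $B_1\subset\R^N$ by Kirszbraun's
theorem and composes it with $\proj_{B_1}$. Call the result $\Gamma_P$, and let $\Gamma_P=0$
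if $\xi_P$ is not $2\sqrt J$-Lipschitz. Node $\nQ$ defines $\Gamma_Q$ in the same way. For
$x=(y,v,w)\in\R^N\times\R^\ell\times\R^\ell$ put
\begin{gather*}
\Gamma=\Gamma_P-\Gamma_Q,\qquad h=\frac1{16\sqrt{2\kappa J}},\\
\sigma(v)=\min\big\{h,\max\{0,\|v\|-h\}\big\},\qquad\bar w=\proj_\cC(w/h).
\end{gather*}
The two nodes form the maps
\begin{align*}
\Phi_P(x)&=\Big((\sqrt q\,U_iy_i'',\,0)_{i\le m},\ \ 4h\,\Gamma_P(y),\ \
\tfrac12\sigma(v)f_P(\bar w)\Big),\\
\Phi_Q(x)&=\Big((b,\,\sqrt q\,V_iy_i')_{i\le m},\ \ -4h\,\Gamma_Q(y),\ \
\tfrac12\sigma(v)f_Q(\bar w)\Big).
\end{align*}
With $L_0=3+\lambda_0$ they set $P(x)=-L_0x-\Phi_P(x)$ and $Q(x)=(L_0+1)x-\Phi_Q(x)$. The
sum is
\begin{equation}\label{eq:R}
R(y,v,w)=\big(F(y),\ \ v-4h\,\Gamma(y),\ \ w-\sigma(v)f(\bar w)\big).
\end{equation}
The remaining $d-N-2\ell\ge0$ coordinates are unused: both operators ignore them and have
zero components there.

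\begin{lemma}\label{lem:instance}
Let $\|y^*\|\le1$, let $y_0$ be a point of $\cN$ nearest to $y^*$, and let $(\xi_P,\xi_Q)$
be good for $y_0$. Then $P$ and $Q$ satisfy Assumptions~\ref{as:minty}--\ref{as:P} with
$D=2$ and $L_p=L_q=L:=2L_0+1$. Suppose that $\|R(y,v,w)\|\le h\varepsilon_0/2$, and let
$\hat y$ be a point of $\cN$ nearest to $\proj_{B_1}y$. Then
\begin{equation}\label{eq:dichotomy}
\|\hat y-y_0\|\le\delta\qquad\text{or}\qquad\|\bar w-f(\bar w)\|\le\varepsilon_0/2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:instance}.}
The function $\sigma$ is $1$-Lipschitz and bounded by $h$. So the three components of
$\Phi_P$, and of $\Phi_Q$, are Lipschitz with constants $1$, $1$ and $(1+\lambda_0)/2$. Both
maps are thus $L_0$-Lipschitz. It follows that $P$ and $Q$ are $L$-Lipschitz and that $Q$ is
monotone. Also $\|P(0)\|\le8h\le1$.

The map $\Gamma$ is $4\sqrt J$-Lipschitz and vanishes at $y_0$, so
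$\|\Gamma(y^*)\|\le1/4$. Put $v^*=4h\,\Gamma(y^*)$ and $x^*=(y^*,v^*,0)$. Then
$\|v^*\|\le h$. Hence $\|x^*\|\le2$ and $\sigma(v)\le\|v-v^*\|$ for all $v$. Write
$$s_1=\|y-y^*\|/\sqrt{2\kappa},\qquad s_2=\|v-v^*\|,\qquad s_3=\|w\|.$$
The choice of $h$ gives $\|4h\,\Gamma(y)-v^*\|\le s_1$. By \eqref{eq:strong}, \eqref{eq:R}
and $\|f(\bar w)\|\le1$,
\begin{align*}
\langle R(x),x-x^*\rangle&\ge s_1^2+(s_2^2-s_1s_2)+(s_3^2-s_2s_3)\\
&=\tfrac12\big(s_1^2+(s_1-s_2)^2+(s_2-s_3)^2+s_3^2\big)\ge0 .
\end{align*}
This is the Minty condition.

Now let the residual be at most $h\varepsilon_0/2$, and let $\|\hat y-y_0\|>\delta$. Then
$\|\Gamma(\hat y)\|\ge1$, so $\|\Gamma(y)\|\ge3/4$. The second component of \eqref{eq:R}
gives $\|v\|\ge2h$, and so $\sigma(v)=h$. The third component gives
$\|w/h-f(\bar w)\|\le\varepsilon_0/2$. Since $f(\bar w)\in\cC$, the same holds with $\bar w$
in place of $w/h$. $\square$

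\medskip
All the parts are in place, and we turn to the main theorem.

\medskip
\noindent{\bf Proof of Theorem \ref{th:lower}.}
\emph{Small parameters.} Take $Q=0$ and $P(x)=L_p(x-x^*)$ with $x^*$ uniform in $B_D$. For a
fixed random string there are at most $2^t$ outputs, and each is correct with probability at
most $a^{-d}\le2^{-d}$. Hence $t\ge d-1$. With $c$ small, this proves the theorem when
$a\le\log d$ or when $d$ is below any fixed constant. So let $d$ be large and $a>\log d$.

\emph{Choice of parameters.} For a small absolute constant $c_2>0$ put
$$
\kappa=\frac{c_2}{\log d}\min\Big\{a^2,\frac d{\log^2d}\Big\},\qquad
n=\lceil C_1\kappa\log d\rceil,\qquad m=\Big\lfloor\frac d{2n\log d}\Big\rfloor .
$$
We choose $c_2$ so small that $n\le d/(20\log^2d)$ and $2L/a\le h\varepsilon_0/2$. The second
condition can be met because $\kappa J\le4\delta^{-2}c_2a^2$. For large $d$ we then have
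$$
\kappa\ge c_2\log d,\qquad m\ge9\log d,\qquad\frac d{2\log d}\le N\le\frac d{\log d},
\qquad\kappa N\le d^2,
$$
and Lemmas~\ref{lem:guess} and \ref{lem:marker} apply. It suffices to prove
$t>c_1\kappa N/2$. Assume the contrary.

The nodes replace $P$ by $x\mapsto\frac{L_pD}{2L}P(2x/D)$, do the same with $Q$, and run the
given protocol. Since $L_q\ge L_p$, the instances of Lemma~\ref{lem:instance} become
admissible. Scaling back, with probability at least $2/3$ node $\nQ$ obtains $(y,v,w)$ with
residual at most $2L/a\le h\varepsilon_0/2$.

\emph{The planted experiment.} Draw $(U,V)\sim\nu$, let $y_0$ be a point of $\cN$ nearest to
$y^*$, draw $(\xi_P,\xi_Q)\sim\PP_{y_0}$, and run the protocol. By Lemmas~\ref{lem:guess},
\ref{lem:marker}(a) and \ref{lem:instance}, for every $f_P,f_Q$ the alternative
\eqref{eq:dichotomy} holds with probability at least $0.98\cdot\frac23>0.65$.

We claim that for some $f_P,f_Q$ its second option has probability at most $0.01$. Suppose
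not. Given any $f_P,f_Q$, the nodes can draw $U,V,\xi_P,\xi_Q$ from the shared string and
repeat the experiment $200$ times. After each run they exchange $\bar w$ and the values of
$f_P$ and $f_Q$, rounded to a small constant accuracy, and estimate the fixed point residual.
This takes $\cO(\ell)$ bits per run. With probability at least $1-0.99^{200}>2/3$ they
identify an $\varepsilon_0$-fixed point, using $\cO(d^2)$ bits in total. This contradicts
Proposition~\ref{prop:brouwer}.

Fix such $f_P,f_Q$. At the end let $\nQ$ announce the point $\hat y$ of
Lemma~\ref{lem:instance}. The transcript $\tau$ now has at most
$t_1=t+\lceil\log_2|\cN|\rceil\le d^2$ bits and determines $\hat y$. In the planted
experiment,
\begin{equation}\label{eq:miss}
\PP(\|\hat y-y_0\|>\delta)\le0.36 .
\end{equation}

\emph{The independent experiment.} Run the same protocol with $(U,V)\sim\nu$ and, independently,
$(\xi_P,\xi_Q)\sim\PP_{\mathrm{ind}}$. For fixed $U$, $V$ and random string, the pairs of maps
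that produce $\tau$ form a rectangle $A_\tau\times B_\tau$. Here $A_\tau$ is the set of maps
$\xi_P$ consistent with the bits sent by $\nP$, so $\nP$ can compute it without knowing $V$.
In the same way $\nQ$ can compute $B_\tau$. We exclude three events.
\begin{enumerate}
\item $\|\hat y-y_0\|>\delta$, and neither $A_\tau$ nor $B_\tau$ exposes $y_0$. Summing
Lemma~\ref{lem:marker}(c) over such transcripts and using \eqref{eq:miss}, we bound its
probability by $0.36/0.96=0.375$.
\item $\PP_{\mathrm{ind}}(A_\tau\times B_\tau)<e^{-d^2}$. This has probability at most
$2^{t_1}e^{-d^2}\le0.01$.
\item $\|y^*\|>1$. This has probability at most $0.01$.
\end{enumerate}
With probability at least $0.6$ none of them occurs. In that case Lemma~\ref{lem:marker}(b)
gives each node a list of fewer than $d^3$ centers, and $y_0$ is within $\delta$ of $\hat y$
or of a listed center.

Arrange $\hat y$ and the two lists in $2d^3$ slots with fixed owners, filling empty slots
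with $0$. The nodes choose a slot uniformly at random, and its owner announces the point in it.
Since $\|y_0-y^*\|\le\delta$ when $\|y^*\|\le1$, with probability at least $0.3/d^3$ we have
$\|y^*\|\le1$ and the announced point is within $2\delta$ of $y^*$.

In this experiment $\xi_P$ and $\xi_Q$ are independent of $(U,V)$, so they can be taken from
the shared string. We have thus built a randomized protocol whose only inputs are $U$ and $V$.
By \eqref{eq:net} and $\kappa\ge c_2\log d$, it sends at most
$t+2\lceil\log_2|\cN|\rceil\le c_1\kappa N$ bits. Lemma~\ref{lem:guess} gives
$0.3/d^3\le2^{-m}\le d^{-6}$, a contradiction. $\square$

\begin{corollary}
Let $d\ge2$, $a\ge2$ and $L_q\ge L_p$. Under Assumptions~\ref{as:minty}--\ref{as:P}, the
randomized and the deterministic bit complexities of \eqref{eq:problem} both equal
$$d\cdot\min\left\{\frac{L_p^2D^2}{\varepsilon^2},\ d\right\}$$
up to factors polylogarithmic in $d$ and $a$. If $d\ge a^2$, then Algorithm~\ref{alg} is
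optimal among all protocols up to a factor $\cO(\log^5d)$.
\end{corollary}

\begin{remark}
The hard operators $P$ and $Q$ are both $L_p$-Lipschitz. Give two devices the operators $2Q$
and $2P$. Their average is $R$ and their difference is $4L_p$-Lipschitz. So
Theorem~\ref{th:lower} also applies to two-device Minty VIs under similarity, with similarity
constant $4L_p$. Three questions remain open: the exact logarithmic factors, the dependence on
the number of devices, and whether the same bound holds for saddle point operators. Our
construction does not cover the last case, because the fixed point block in \eqref{eq:R} need
not have a min-max structure.
\end{remark}

\end{document}
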